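\documentclass[12pt]{amsart}
\usepackage{amssymb,thmtools,thm-restate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\declaretheorem[name=Theorem,parent=section]{theo}
\declaretheorem[name=Lemma,sibling=theo]{lemma}
\declaretheorem[name=Corollary,sibling=theo]{coro}

\begin{document}

\begin{center}
{\Large A short proof of the bulk limit\\ for the 3D Ginibre point field}

\bigskip
\begin{quote}
We give a short, self-contained proof of Kargin's theorem on the bulk scaling
limit of the three-dimensional Ginibre point field. The quaternion kernel is
expressed through a rank-one perturbation of the Hermite kernel, and its limit
is read off from Mehler's formula. The proof needs no explicit formula for the
quaternion polynomials or their norms, and no asymptotics of any individual
polynomial. A separate elementary estimate gives the rate $O(1/n)$ in the bulk
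and, with one sign corrected, Kargin's asymptotic formula at the center.
\end{quote}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\tableofcontents

\section{Introduction}

In a determinantal point field, all correlations between the points are encoded
in one function of two variables, the kernel. The local behavior of a field with
many points is therefore found by computing a scaling limit of its kernel. A
basic example is the Ginibre ensemble \cite{ginibre}, whose kernel projects onto
complex polynomials of bounded degree in the Gaussian $L^2$ space of the plane.

Kargin \cite{kargin} constructed an analogue in $\R^3$. Regard $\R^3$ as the
space of pure quaternions, so that each $u$ in the unit sphere $S^2$ satisfies
$u^2=-1$ and $\overline u=-u$. Let $\mu$ be the measure on $\R^3$ with density
\[
f(z)=(2\pi)^{-3/2}e^{-|z|^2/2}.
\]
We use the same formula for $f(s)$ when $s$ is real. On polynomials
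$\sum z^ka_k$ with quaternion coefficients, consider the scalar product
$\langle p,q\rangle=\int\overline{p}\,q\,d\mu$. Let $P_k$ be the monic orthogonal
polynomials and let $h_k=\langle P_k,P_k\rangle$. The kernel of the 3D Ginibre
field is
\begin{equation}\label{defK}
K_n(z,w)=\sum_{k=0}^{n}\frac{P_k(z)\overline{P_k(w)}}{h_k}.
\end{equation}

The main theorem of \cite{kargin} identifies the limit of $K_n$ in the bulk. Its
proof computes $h_k$ from a determinant of moments, finds $P_k$ from a
recurrence, and solves a quaternion Christoffel--Darboux equation for $K_n$. It
then inserts the Plancherel--Rotach asymptotics for Hermite polynomials of
neighboring degrees and expands their oscillating phases.

The proof below needs none of these steps. It rests on two observations. First,
after multiplication by the radius, the radial parts of the $P_k$ form an
orthogonal basis of the polynomials on the Gaussian line that vanish at $0$. This
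subspace has codimension one, so its kernel is known without computing the basis.
Second, Mehler's formula is the Laplace transform, with respect to the degree, of
the terms of the Hermite kernel. This transform is an explicit Gaussian, and it
is enough to take its limit. The only two tools are Mehler's formula and the
continuity theorem for Laplace transforms. Each is proved in a few lines in
Appendix~\ref{appTools}.

The ingredients have the following history. Up to normalization, the $P_k$ are
Clifford--Hermite polynomials in the sense of Sommen \cite{sommen}. The
orthogonality of their radial parts appears in \cite[Satz 4.7]{kargin} as a
consequence of the computation of the norms; here it is proved directly and used
as the starting point. The rank-one formula is the usual formula for a Palm
kernel (Shirai and Takahashi \cite{st}). The sine limit of the Hermite kernel is
classical (see Mehta \cite{mehta}). Dean, Le Doussal, Majumdar and Schehr
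\cite{dlms} derived it from Mehler's formula by a formal Laplace inversion, and
Deleporte and Lambert \cite[Section 1.2]{dl} remark that such derivations can be
justified by the Hardy--Littlewood--Karamata theorem. Lemma~\ref{lemmaLimit}
carries out this idea, with the standard device of polarization off the diagonal.
Bornemann \cite{bornemann} gives another short route to the sine kernel, but it
yields convergence of operators, and we need pointwise limits. Our contribution
is to combine these ideas into a direct proof of Kargin's theorem.

Section~\ref{secResults} states the results, and Section~\ref{secField} recalls
how the kernel defines a point field. The main theorem is proved in
Sections~\ref{secPoly}, \ref{secFormula} and \ref{secBulk}.
Section~\ref{secCenter} is a supplement on error terms, and
Section~\ref{secProblems} lists two questions.

\section{Brief description of the results}\label{secResults}

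Throughout the paper,
\[
N=n+\frac32,\qquad
\rho(s)=\frac{1}{(2\pi)^2}\frac{\sqrt{(1-s^2)_+}}{s^2}\quad(s>0),
\]
and quotients such as $(\sin x)/x$ are extended to $x=0$ by continuity. Each
statement carries the number that it has in the section where it is proved.

Fix $\eps>0$. For $x_0\in[\eps,1-\eps]$ and real $\sigma,\tau$, put
$\phi=\arccos x_0$ and
\begin{equation}\label{defST}
s_n=2\sqrt N\cos\Big(\phi+\frac{\sigma}{2n\sin^2\phi}\Big),\qquad
t_n=2\sqrt N\cos\Big(\phi+\frac{\tau}{2n\sin^2\phi}\Big).
\end{equation}
For $u,v\in S^2$, the rescaled kernel is
\[
\KK_n\big((u,\sigma),(v,\tau);x_0\big)
=\frac{2\sqrt N}{\rho(x_0)}\,K_n(us_n,vt_n)\sqrt{f(s_n)f(t_n)}.
\]
The main theorem is \cite[Satz 5.10]{kargin}.

\begin{restatable*}{theo}{theoBulk}\label{theoBulk}
For $x_0\in[\eps,1-\eps]$, $\sigma,\tau\in\R$ and $u,v\in S^2$,
\[
\lim_{n\to\infty}\KK_n\big((u,\sigma),(v,\tau);x_0\big)
=\frac{\sin(\tau-\sigma)}{\tau-\sigma}\,\frac{1-uv}{2}.
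\]
The convergence is uniform in these parameters when $\sigma,\tau$ stay bounded.
\end{restatable*}

Let $\rho_n(z)$ be the density of the field with respect to Lebesgue measure, and
let $\mathfrak p_n(r)$ be its integral over the sphere of radius $r$. The same
argument gives their limits \cite[Satz 5.8 and Corollary 5.9]{kargin}, both
inside and outside the ball of radius $2\sqrt n$.

\begin{restatable*}{theo}{theoDensity}\label{theoDensity}
For every $s>0$ and $u\in S^2$,
\[
\lim_{n\to\infty}2\sqrt n\,\rho_n(2\sqrt n\,us)=\rho(s),\qquad
\lim_{n\to\infty}\frac{\mathfrak p_n(2\sqrt n\,s)}{2\sqrt n}
=\frac{\sqrt{(1-s^2)_+}}{\pi}.
\]
\end{restatable*}

This argument gives no error terms. Kargin's formula at the center has one, and
so does an intermediate bulk estimate \cite[Satz 5.7]{kargin}, where the error is
$O(n^{-1/2})$. We treat both with one additional lemma, which is not needed for
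the two theorems above.

\begin{restatable*}{theo}{theoCenter}\label{theoCenter}
Uniformly for $u,v\in S^2$ and for $s,t$ in a compact subset of $(0,\infty)$,
\begin{align*}
K_n(us,vt)\,e^{-\frac{s^2+t^2}{4}}
=\sqrt{\frac2\pi}\,\frac1{st}\Big\{&\frac{\sin[\sqrt n(t-s)]}{t-s}\,\frac{1-uv}2\\
&-\frac{\sin[\sqrt n(t+s)]}{t+s}\,\frac{1+uv}2+O(n^{-1/2})\Big\}.
\end{align*}
\end{restatable*}

\begin{restatable*}{coro}{coroRate}\label{coroRate}
For fixed $\eps$ and bounded $\sigma,\tau$, the error in Theorem~\ref{theoBulk}
is uniformly $O(1/n)$.
\end{restatable*}

In the arXiv version of \cite{kargin}, Satz 5.11 has a plus sign before the
second term of Theorem~\ref{theoCenter}. Since $\sin[\sqrt n(t+s)]$ does not tend
to zero, that sign has to be changed.

\section{Definition of the determinantal point field}\label{secField}

By a theorem of Dyson and Mehta \cite[Theorem 5.1.4]{mehta}, there is a random
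field of $n+1$ points in $\R^3$ whose correlation functions with respect to $\mu$
are the Dyson--Moore determinants of the matrices $[K_n(z_i,z_j)]$. In
particular,
\[
\rho_n(z)=K_n(z,z)f(z).
\]
This fact only supplies the probabilistic meaning of the results. The proofs
concern the function \eqref{defK} alone.

The upper limit $n$ in \eqref{defK} follows Section 5 of \cite{kargin}. The
introduction of that paper uses $n-1$. That convention amounts to applying the
lemmas below with $N-1$ in place of $N$, and it changes neither the limits nor
the orders of the errors.

\section{Orthogonal polynomials}\label{secPoly}

\subsection{Scalar product}

Let $\gamma$ be the standard Gaussian measure on $\R$, and let $Q_k$ be the monic
orthogonal polynomials for $s^2\,d\gamma(s)$.

\begin{lemma}\label{lemmaPQ}
For $u\in S^2$ and $s\in\R$ we have $P_k(us)=u^kQ_k(s)$. Moreover,
$h_k=\int Q_k(s)^2s^2\,d\gamma(s)$.
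\end{lemma}

\begin{proof}
The weight is even, so $Q_k(s)=\sum_jc_js^{k-2j}$ with real $c_j$ and $c_0=1$.
Since $u^2=-1$, the monic polynomial $p_k(z)=\sum_j(-1)^jc_jz^{k-2j}$ satisfies
$p_k(us)=u^kQ_k(s)$. In polar coordinates $z=us$ with a signed radius $s\in\R$,
the measure $\mu$ becomes $du\,s^2d\gamma(s)$, where $du$ is the uniform
probability measure on $S^2$. Hence
\[
\langle p_k,p_l\rangle
=\int_{S^2}u^{l-k}\,du\int_\R Q_k(s)Q_l(s)\,s^2\,d\gamma(s).
\]
The second factor vanishes for $k\ne l$, so $p_k=P_k$. The first factor is $1$
for $k=l$.
\end{proof}

\subsection{Relation to Hermite polynomials}

Let $H_k$ be the Hermite polynomials, that is, the monic orthogonal polynomials
for $\gamma$. Each of the two families
\[
\psi_k(s)=\frac{e^{-s^2/4}}{(2\pi)^{1/4}}\,\frac{H_k(s)}{\sqrt{k!}},\qquad
\chi_k(s)=\frac{e^{-s^2/4}}{(2\pi)^{1/4}}\,\frac{s\,Q_k(s)}{\sqrt{h_k}}
\]
is orthonormal in $L^2(\R)$. Define
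\[
G_n(s,t)=\sum_{k=0}^{n+1}\psi_k(s)\psi_k(t),\qquad
L_n(s,t)=\sum_{k=0}^{n}\chi_k(s)\chi_k(t).
\]

\begin{lemma}\label{lemmaRankOne}
For all real $s,t$,
\begin{equation}\label{rankOne}
L_n(s,t)=G_n(s,t)-\frac{G_n(s,0)\,G_n(t,0)}{G_n(0,0)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the span of $\psi_0,\dots,\psi_{n+1}$. The functions
$\chi_0,\dots,\chi_n$ lie in $V$ and vanish at $0$. For every $g\in V$ we have
$\int G_n(s,0)g(s)\,ds=g(0)$, and $G_n(0,0)\ge\psi_0(0)^2>0$. Therefore
$G_n(\cdot,0)/\sqrt{G_n(0,0)}$ completes $\chi_0,\dots,\chi_n$ to an orthonormal
basis of $V$. Writing the projection kernel $G_n$ in this basis gives
\eqref{rankOne}.
\end{proof}

\section{Kernel}\label{secKernel}

\subsection{Formula for the kernel}\label{secFormula}

\begin{lemma}\label{lemmaKernel}
For $u,v\in S^2$ and $s,t>0$,
\begin{equation}\label{kernel}
2\pi st\sqrt{f(s)f(t)}\,K_n(us,vt)
=L_n(s,t)\frac{1-uv}{2}-L_n(s,-t)\frac{1+uv}{2}.
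\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemmaPQ}, the left side is
$\sum_{k\le n}\chi_k(s)\chi_k(t)\,u^k\overline v^{\,k}$. For even $k$, we have
$u^k\overline v^{\,k}=1$ and $\chi_k$ is odd. For odd $k$, we have
$u^k\overline v^{\,k}=-uv$ and $\chi_k$ is even. So the two sides agree term by
term.
\end{proof}

\subsection{Kernel asymptotics in the bulk}\label{secBulk}

One limit handles every term of \eqref{rankOne} and \eqref{kernel}.

\begin{lemma}\label{lemmaLimit}
Let $s_n,t_n$ be any real sequences such that
\[
\frac{s_n}{2\sqrt N}\to x\in\R,\qquad \frac{t_n}{2\sqrt N}\to y\in\R,\qquad
\sqrt N\,|s_n-t_n|\to\Delta\in[0,\infty].
\]
Then
\[
\frac{G_n(s_n,t_n)}{\sqrt N}\to
\frac{\sin\big(\Delta\sqrt{(1-x^2)_+}\,\big)}{\pi\Delta},
\]
where the right side means $0$ if $\Delta=\infty$. If $x$ and $y$ are nonzero,
then $L_n(s_n,t_n)/\sqrt N$ has the same limit.
\end{lemma}

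\begin{proof}
Mehler's formula (Lemma~\ref{lemmaMehler}) says that for $\beta>0$,
\begin{equation}\label{mehler}
\sum_{k\ge0}e^{-\beta(k+\frac12)}\psi_k(s)\psi_k(t)
=\frac{\exp\big(-\frac{(s+t)^2}{8}\tanh\frac\beta2
-\frac{(s-t)^2}{8}\coth\frac\beta2\big)}{\sqrt{4\pi\sinh\beta}}.
\end{equation}
Put $E_k=(k+\frac12)/N$, so that $E_k\le1$ exactly when $k\le n+1$. If
$\Delta<\infty$, then $x=y$, and we set $c(p)=\cos(\Delta p)$. If
$\Delta=\infty$, we set $c=0$. Taking $\beta=\lambda/N$ with fixed $\lambda>0$,
we get in both cases
\begin{equation}\label{laplace}
\begin{split}
\frac1{\sqrt N}\sum_{k\ge0}e^{-\lambda E_k}\psi_k(s_n)\psi_k(t_n)
&\to\frac{e^{-\lambda x^2-\Delta^2/(4\lambda)}}{\sqrt{4\pi\lambda}}\\
&=\frac1{2\pi}\int_\R e^{-\lambda(x^2+p^2)}c(p)\,dp.
\end{split}
\end{equation}

We wish to replace $e^{-\lambda E}$ by the indicator of $E\le1$. Define measures
$\nu_n^\pm$ and $\nu^\pm$ on $[0,\infty)$ by
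\begin{align*}
\int g\,d\nu_n^\pm&=\frac1{\sqrt N}\sum_{k\ge0}
g(E_k)\big(\psi_k(s_n)\pm\psi_k(t_n)\big)^2,\\
\int g\,d\nu^\pm&=\frac1{2\pi}\int_\R
\big[g(x^2+p^2)+g(y^2+p^2)\pm2c(p)\,g(x^2+p^2)\big]\,dp.
\end{align*}
These measures are nonnegative; for $\nu^\pm$ this is because $|c|\le1$ and
either $x=y$ or $c=0$. Also, $\nu^\pm$ have no atoms. By \eqref{laplace}, applied
to the pairs $(s_n,s_n)$, $(t_n,t_n)$ and $(s_n,t_n)$, the Laplace transforms of
$\nu_n^\pm$ converge to those of $\nu^\pm$. The continuity theorem
(Lemma~\ref{lemmaContinuity}) gives $\nu_n^\pm[0,1]\to\nu^\pm[0,1]$. Thus
\[
\frac{G_n(s_n,t_n)}{\sqrt N}=\frac{\nu_n^+[0,1]-\nu_n^-[0,1]}{4}
\to\frac1{2\pi}\int_{x^2+p^2\le1}c(p)\,dp,
\]
which is the first claim.

In particular, $G_n(0,0)\sim\sqrt N/\pi$. If $x,y\ne0$, then $G_n(s_n,0)$ and
$G_n(t_n,0)$ are $o(\sqrt N)$, by the case $\Delta=\infty$. So the last term of
\eqref{rankOne} is $o(\sqrt N)$, which proves the second claim.
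\end{proof}

\theoBulk

\begin{proof}
By \eqref{kernel},
\begin{equation}\label{scaled}
\KK_n=\frac{N}{\pi\rho(x_0)s_nt_n}
\Big[\frac{L_n(s_n,t_n)}{\sqrt N}\,\frac{1-uv}2
-\frac{L_n(s_n,-t_n)}{\sqrt N}\,\frac{1+uv}2\Big].
\end{equation}
The factor in front tends to $1/(4\pi x_0^2\rho(x_0))=\pi/\sin\phi$. By
\eqref{defST} and the mean value theorem, Lemma~\ref{lemmaLimit} applies to
$(s_n,t_n)$ with $x=y=x_0$ and $\Delta=|\tau-\sigma|/\sin\phi$. It applies to
$(s_n,-t_n)$ with $x=-y=x_0$ and $\Delta=\infty$. Hence
\[
\frac{L_n(s_n,t_n)}{\sqrt N}\to\frac{\sin\phi}{\pi}\,
\frac{\sin(\tau-\sigma)}{\tau-\sigma},\qquad
\frac{L_n(s_n,-t_n)}{\sqrt N}\to0,
\]
and the limit follows. The argument is unchanged if $x_0,\sigma,\tau,u,v$ depend
on $n$ and converge. By compactness, this gives the uniformity.
\end{proof}

\theoDensity

\begin{proof}
Formula \eqref{kernel} with $v=u$ gives $2\pi r^2\rho_n(ur)=L_n(r,r)$, and so
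$\mathfrak p_n(r)=2L_n(r,r)$. Take $r=2\sqrt n\,s$ and apply
Lemma~\ref{lemmaLimit} with $x=y=s$ and $\Delta=0$.
\end{proof}

\subsection{Kernel asymptotics at the center}\label{secCenter}

To obtain error terms we use the differential equation of the Hermite functions.
The first step of the next proof is the classical Liouville--Green estimate for
the amplitude of a solution. The phase is not needed. For sharp local estimates
of this kind with general potentials, see \cite[Theorem II.1]{dl}.

\begin{lemma}\label{lemmaError}
Fix $\eta\in(0,1)$ and let $I=\{s:|s|\le2(1-\eta)\sqrt N\}$. As $n\to\infty$,
uniformly for $s,t\in I$, we have $(s-t)G_n(s,t)=O(1)$ and
\[
G_n(s,t)=\frac{\sin[\omega(s-t)]}{\pi(s-t)}
+O\Big(\frac{1+|s-t|(|s|+|t|)}{\sqrt N}\Big),\qquad
\omega=\sqrt{N-t^2/4}.
\]
\end{lemma}

\begin{proof}
Let $\psi=\psi_{n+1}$ and $q(s)=N-s^2/4$, and fix $t\in I$. The identities
\eqref{ladder} and \eqref{CD} give $\psi''=-q\psi$ and
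\begin{equation}\label{wronskian}
G_n(s,t)=\frac{W(s)}{s-t}+\frac{\psi(s)\psi(t)}2,\qquad
W(s)=\psi(s)\psi'(t)-\psi'(s)\psi(t).
\end{equation}

Put $a=q^{-1/2}$ and $A=a(\psi')^2+\psi^2/a$. Then $2|\psi\psi'|\le A$ and
\[
A'=a'\big((\psi')^2-q\psi^2\big)=a'\,(\psi\psi')'.
\]
On $I$ we have $a'=O(N^{-1})$ and $a''=O(N^{-3/2})$. Integration by parts gives
$A(s)-A(0)=O(N^{-1})\max_IA$, and hence $A=A(0)(1+O(N^{-1}))$ on $I$. By
\eqref{ladder} and parity, $A(0)$ equals $\sqrt N\,\psi_{2j}(0)^2$ if $n+1=2j$,
and $(n+1)N^{-1/2}\psi_{2j}(0)^2$ if $n=2j$. Stirling's formula gives
\[
\psi_{2j}(0)^2=\frac{1}{\sqrt{2\pi}}\binom{2j}{j}4^{-j}
=\frac{1+O(1/j)}{\pi\sqrt{2j}}.
\]
Therefore $A=1/\pi+O(N^{-1})$ on $I$. It follows that $\psi=O(N^{-1/4})$,
$\psi'=O(N^{1/4})$ and $W=O(1)$ there. With \eqref{wronskian}, this proves the
first claim.

Next, $W(t)=0$, $W'(t)=\omega A(t)$, and
\[
W''(y)+\omega^2W(y)=R(y):=\frac{y^2-t^2}{4}W(y)-\frac y2\psi(y)\psi(t).
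\]
By variation of constants,
\[
W(s)=A(t)\sin[\omega(s-t)]+\frac1\omega\int_t^s\sin[\omega(s-y)]\,R(y)\,dy.
\]
Between $t$ and $s$ we have $R=O(1+|s-t|(|s|+|t|))$, and $\omega$ has order
$\sqrt N$. Substitute this into \eqref{wronskian}. Replacing $A(t)$ by $1/\pi$
costs $O(\omega/N)=O(N^{-1/2})$, and the second claim follows. The case $s=t$
holds by continuity.
\end{proof}

\theoCenter

\begin{proof}
By Lemma~\ref{lemmaError}, $G_n(s,0)$ and $G_n(\pm t,0)$ are bounded, while
$G_n(0,0)\sim\sqrt N/\pi$. Also $\omega=\sqrt n+O(n^{-1/2})$. So \eqref{rankOne}
and the same lemma give
\[
L_n(s,\pm t)=\frac{\sin[\sqrt n(s\mp t)]}{\pi(s\mp t)}+O(n^{-1/2}).
\]
Insert this into \eqref{kernel}.
\end{proof}

\coroRate

\begin{proof}
Apply Lemma~\ref{lemmaError} with $\eta=\eps/2$ to the points \eqref{defST}. Its
first claim shows that $G_n(s_n,-t_n)$, $G_n(s_n,0)$ and $G_n(\pm t_n,0)$ are
$O(N^{-1/2})$. Since $|s_n-t_n|(s_n+t_n)=O(1)$, its second claim and
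\eqref{rankOne} give
\[
L_n(s_n,t_n)=\frac{\sin[\omega(s_n-t_n)]}{\pi(s_n-t_n)}+O(N^{-1/2}),\qquad
L_n(s_n,-t_n)=O(N^{-1/2}).
\]
Up to errors $O(1/n)$, we have $\omega/\sqrt N=\sin\phi$,
$\omega(s_n-t_n)=\tau-\sigma$ and $s_nt_n/(4N)=x_0^2$. As $(\sin x)/x$ is
Lipschitz, the claim follows from \eqref{scaled}.
\end{proof}

\section{Open problems}\label{secProblems}

We leave two questions about the method.

\begin{enumerate}
\item At radius $2\sqrt n$, Lemma~\ref{lemmaLimit} gives only the limit $0$. Is
there an equally short argument for the finer scaling limit at this edge?
\item Section~\ref{secPoly} uses little about $\mu$ beyond its rotational
invariance. What can replace Mehler's formula for other radial weights?
\end{enumerate}

\appendix

\section{Useful classical formulas}\label{appTools}

The Hermite polynomials have the generating function
$\sum_kH_k(t)z^k/k!=e^{tz-z^2/2}$. Equivalently, $H_k(s)=\mathbb E(s+iZ)^k$,
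where $Z$ is a standard Gaussian variable. The next two lemmas and their proofs
are classical.

\begin{lemma}[Mehler]\label{lemmaMehler}
Formula \eqref{mehler} holds for all real $s,t$ and all $\beta>0$.
\end{lemma}

\begin{proof}
Let $r=e^{-\beta}$ and put $z=r(s+iZ)$ in the generating function. Its terms have
absolute sum at most $e^{|tz|+|z|^2/2}$, which is integrable because $r<1$.
Taking expectations, we obtain
\begin{align*}
\sum_{k\ge0}\frac{r^kH_k(s)H_k(t)}{k!}
&=e^{rst-r^2s^2/2}\;\mathbb E\,e^{ir(t-rs)Z+r^2Z^2/2}\\
&=\frac1{\sqrt{1-r^2}}\exp\frac{2rst-r^2(s^2+t^2)}{2(1-r^2)}.
\end{align*}
Multiply by $\sqrt{r/(2\pi)}\,e^{-(s^2+t^2)/4}$ and use
$\tanh\frac\beta2=\frac{1-r}{1+r}$.
\end{proof}

The following case of the continuity theorem \cite[Section XIII.1]{feller} is
proved by Karamata's argument \cite{karamata}.

\begin{lemma}\label{lemmaContinuity}
Let $\nu_n,\nu$ be nonnegative measures on $[0,\infty)$ whose Laplace transforms
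are finite and satisfy
$\int e^{-\lambda E}d\nu_n(E)\to\int e^{-\lambda E}d\nu(E)$ for all $\lambda>0$.
If $\nu\{1\}=0$, then $\nu_n[0,1]\to\nu[0,1]$.
\end{lemma}

\begin{proof}
Push $e^{-E}d\nu_n$ and $e^{-E}d\nu$ forward by $r=e^{-E}$. We get finite
measures on $[0,1]$ with convergent moments. By the Weierstrass theorem they
converge weakly. Now integrate the bounded function
$r^{-1}\mathbf 1_{[1/e,1]}(r)$, whose only discontinuity in $[0,1]$ is not an
atom of the limit.
\end{proof}

Only Section~\ref{secCenter} uses the standard identities
\begin{gather}
\psi_m''=-\Big(m+\frac12-\frac{s^2}4\Big)\psi_m,\qquad
\psi_m'+\frac s2\psi_m=\sqrt m\,\psi_{m-1},\label{ladder}\\
\sum_{k<m}\psi_k(s)\psi_k(t)
=\sqrt m\,\frac{\psi_m(s)\psi_{m-1}(t)-\psi_{m-1}(s)\psi_m(t)}{s-t}.\label{CD}
\end{gather}
They can be found, in a different normalization, in \cite[Section 5.5]{szego}.

\section{The explicit formulas}

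The exact formulas of \cite[Satz 4.4, 4.5 and 5.3]{kargin} were not needed above,
but they also follow quickly from Lemma~\ref{lemmaPQ}.

For even $k$, the polynomial $H_{k+1}$ is divisible by $s$, and
$\int s^{j+1}H_{k+1}\,d\gamma$ equals $0$ for $j<k$ and $(k+1)!$ for $j=k$. Hence
\[
Q_k=H_{k+1}/s,\qquad h_k=(k+1)!.
\]
For odd $k$, let $T=sH_{k+1}+H_k=H_{k+2}+(k+2)H_k$. This polynomial is odd, and
$T'(0)=H_{k+1}(0)+H_k'(0)=0$ because $H_{k+1}=sH_k-H_k'$. So $s^2$ divides $T$.
The integral $\int s^jT\,d\gamma$ equals $0$ for $j<k$ and $(k+2)\,k!$ for $j=k$.
Hence
\[
Q_k=(sH_{k+1}+H_k)/s^2,\qquad h_k=(k+2)\,k!.
\]
Finally, apply the real Christoffel--Darboux formula \cite[Section 3.2]{szego}
for the $Q_k$ to both terms of \eqref{kernel}, and use $Q_k(-t)=(-1)^kQ_k(t)$.
For distinct $s,t>0$ this gives
\begin{align*}
K_n(us,vt)={}&\frac{Q_n(s)Q_{n+1}(t)-Q_{n+1}(s)Q_n(t)}{h_n(t-s)}\,\frac{1-uv}2\\
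&+(-1)^n\,\frac{Q_n(s)Q_{n+1}(t)+Q_{n+1}(s)Q_n(t)}{h_n(t+s)}\,\frac{1+uv}2.
\end{align*}

\end{document}
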